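# Characterizing Dimension-Free Smoothed Online Learning: A Necessary and Sufficient Condition, and Near-Optimal Competitive Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which convex hitting costs admit a dimension-free competitive ratio under the $\ell_2$-norm switching cost. The answer is a strengthened subgradient inequality, which we call $(k,M)$-pointedness. For every class of hitting costs that is invariant under isometries, a ratio independent of the dimension and the horizon is attainable if and only if all members of the class are $(k,M)$-pointed for some fixed $k$ and $M$. Polyhedral, well-conditioned and low-dimensional costs are special cases. For quadratic costs, the condition says that only boundedly many eigenvalues may be much smaller than the largest one. We also develop an algorithm that is $O(\sqrt{k\log T}+M\log T)$-competitive for $(k,M)$-pointed costs over $T$ rounds, and prove an $\Omega(\sqrt k+M)$ lower bound. This algorithm is universal: if any algorithm is $C$-competitive on an invariant class, then ours is $O(C^3\log T)$-competitive on it.

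## 1 Introduction

In smoothed online learning (SOL), a learner pays both for the quality of its decisions and for changing them. The model describes tasks such as resizing a data center (Lin et al., 2013). The learner starts at $x_0\in\mathbb R^d$. In round $t$, it observes a closed proper convex hitting cost $f_t:\mathbb R^d\to[0,\infty]$ and then selects $x_t$. Its total cost is

$$\sum_{t=1}^T\big(f_t(x_t)+\|x_t-x_{t-1}\|\big),\tag{1}$$

where $\|\cdot\|$ is the $\ell_2$-norm. Infinite values of $f_t$ encode constraints. Let $\mathrm{OPT}$ be the minimum of (1) over all sequences starting at $x_0$. An algorithm is $C$-competitive if its cost never exceeds $C\cdot\mathrm{OPT}$.

For arbitrary convex costs, the optimal ratio is $\Theta(d)$ (Argue et al., 2020b; Sellke, 2020; Christianson, 2026). A useful guarantee in high dimension must therefore exploit some structure of the hitting costs.

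**Motivation.** Three kinds of structure are known to remove the dimension: polyhedral growth (Chen et al., 2018; Zhang et al., 2026), good conditioning, and support on a low-dimensional affine subspace (Argue et al., 2020a). Each comes with its own algorithm and analysis, and none is necessary. These results do not say whether the three kinds may be mixed in one sequence. They also do not cover a well-conditioned quadratic after one of its eigenvalues is sent toward zero. We ask for the exact boundary: *which hitting costs admit a dimension-free competitive ratio?*

Our contributions are as follows.

**A Characterization.** We introduce $(k,M)$-pointedness, a property of a single function. It says that, seen from any point, the much cheaper points lie in a cone of aperture $M$, apart from $k$ unrestricted directions. An isometry-invariant class has a bounded competitive ratio if and only if its members are uniformly pointed (Theorem 1). To our knowledge, this is the first condition that is both necessary and sufficient. It implies that competitive classes can be mixed freely, and it gives a complete spectral criterion for quadratic costs.

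**Competitive Ratio Independent of the Horizon.** To prove sufficiency, we develop Flatten-and-Slice (FAS), a deterministic algorithm whose ratio depends only on $k$ and $M$ (Theorem 3). This ratio is polynomial in $M$ for fixed $k$, but its exponent is quadratic in $k$.

**Near-Optimal Competitive Ratio.** We then develop Shrinking Steiner Point (SSP), whose ratio is $O(\sqrt{k\log T}+M\log T)$ (Theorem 4). This is optimal in both $k$ and $M$ up to a factor $O(\log T)$ (Theorem 5). On every invariant class, SSP comes within a cube and a logarithmic factor of the best possible ratio.

**Organization.** Section 2 discusses related work. Section 3 defines pointed functions and states the characterization. Sections 4 and 5 present the two algorithms. Section 6 proves the main results, using lemmas that are proved in the appendices. Section 7 concludes.

## 2 Related Work

This section reviews dimension-free guarantees and the techniques from convex body chasing that we build on.

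### 2.1 Dimension-Free Competitive Ratios

Chen et al. (2018) show that online balanced descent is $(3+8/\alpha)$-competitive for $\alpha$-polyhedral costs. Zhang et al. (2026), whose work is our starting point, show that simply minimizing the hitting cost is $\max(1,2/\alpha)$-competitive. Christianson et al. (2022) record an $O(\alpha^{-1/2})$ bound for the convex Euclidean case, due to Y. Lin.

For costs with condition number $\kappa$, Argue et al. (2020a) prove an $O(\sqrt\kappa)$ upper bound, which extends to what they call well-centered functions, and an $\Omega(\kappa^{1/3})$ lower bound. They also handle costs supported on $k$-dimensional affine subspaces, by a reduction to dimension $O(k)$. Table 1 places these classes in our framework.

For the squared $\ell_2$-norm switching cost, which we do not consider, see Goel et al. (2019), Zhang et al. (2026) and He et al. (2026).

**Table 1:** Classes of hitting costs, with $\alpha\le1$ and $k\geq1$. A $k$-flat is a $k$-dimensional affine subspace, which may change in every round. Theorem 3 also gives a ratio independent of $T$ for every row and for any mixture of rows.

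| Hitting costs | Previous ratio | Pointedness | Ratio of SSP |
|---|---|---|---|
| $\alpha$-polyhedral | $O(\alpha^{-1/2})$ | $(1,2\alpha^{-1/2})$ | $O(\alpha^{-1/2}\log T)$ |
| Condition number $\kappa$ | $O(\sqrt\kappa)$ | $(1,4\kappa^{1/3})$ | $O(\kappa^{1/3}\log T)$ |
| Supported on a $k$-flat | $O(\min(k,\sqrt{k\log T}))$ | $(k+1,2)$ | $O(\sqrt{k\log T}+\log T)$ |
| Linear growth away from a $k$-flat | – | $(k+1,2\alpha^{-1/2})$ | $O(\sqrt{k\log T}+\alpha^{-1/2}\log T)$ |
| Smooth, quadratic growth away from a $k$-flat | – | $(k+1,4\kappa^{1/3})$ | $O(\sqrt{k\log T}+\kappa^{1/3}\log T)$ |

### 2.2 Convex Body Chasing

Friedman and Linial (1993) introduce convex body chasing and prove a $\sqrt d$ lower bound by revealing a vertex of a cube one coordinate at a time. Both of our lower bounds use their construction. The new step in Theorem 2 is to find a suitable cube inside an arbitrary function that is not pointed.

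Bubeck et al. (2019) obtain the first finite ratio in every dimension. FAS borrows two of their ideas: phases that double or halve a scale, and mixing cheap paths to obtain a cheap path inside a slice. Their induction is on the ambient dimension. Ours is on $k$, and the ambient dimension is unbounded at every level.

The Steiner point was brought to chasing by Bubeck et al. (2020), and yields the $O(\min(d,\sqrt{d\log T}))$ ratio of Argue et al. (2020b) and Sellke (2020). SSP builds on Sellke's averaging of a conjugate work function and on the tail estimates behind the $\sqrt{\log T}$ factor. We apply them to an auxiliary comparator that is repeatedly shrunk toward a flat. The shrinking step is loosely inspired by the matrix sketch of Liberty (2013).

## 3 Pointed Functions

A *class* $\mathcal F$ is a set of hitting costs, possibly defined on spaces of different dimensions. It is *invariant* if it is closed under composition with isometries. Let $\mathrm{CR}(\mathcal F)$ be the infimum of all $C\geq1$ such that, in every dimension, some online algorithm is $C$-competitive on all finite sequences from $\mathcal F$. Our algorithms are deterministic. Our lower bounds also hold for randomized algorithms against an oblivious adversary.

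### 3.1 Definition and Examples

It is convenient to work with the Lipschitz envelope

$$\hat f(x)=\min_y\big(f(y)+\|x-y\|\big).$$

This function is finite, convex and nonnegative, and it is the largest $1$-Lipschitz function below $f$.

**Lemma 1.** *Given $x_1,\dots,x_T$, let $y_t$ attain the minimum defining $\hat f_t(x_t)$, and let $y_0=x_0$. The cost of $(y_t)$ under $(f_t)$ is at most twice the cost of $(x_t)$ under $(\hat f_t)$.*

Since $\hat f_t\le f_t$, a $C$-competitive algorithm for the envelopes gives a $2C$-competitive algorithm for the original costs. Both of our algorithms are used in this way.

**Definition 1.** Let $k\ge0$ be an integer and $M\ge1$. A hitting cost $f$ is *$(k,M)$-pointed* if for every $x$ there are a vector $g$ and a linear subspace $F$ with $\dim F\le k$ such that

$$\hat f(u)\ge\frac{\hat f(x)}{M}+\langle g,u-x\rangle+\frac{\|g\|}{M}\operatorname{dist}(u-x,F),\quad\forall u\in\mathbb R^d.\tag{2}$$

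We call $(g,F)$ a *certificate* at $x$.

Because $\hat f$ is $1$-Lipschitz, every certificate has $\|g\|\le1$. Write $g=-\|g\|e$ with $\|e\|=1$. Then (2) implies the cone condition

$$\hat f(u)<\hat f(x)/M\quad\Longrightarrow\quad\operatorname{dist}(u-x,F)\le M\langle e,u-x\rangle.\tag{3}$$

Increasing $k$ or $M$ weakens (2). By the subgradient inequality, every hitting cost on $\mathbb R^d$ is $(d,1)$-pointed. The following proposition gives the entries of Table 1.

**Proposition 1.** *Let $\mathcal A$ be an affine subspace of dimension at most $k$.*

*(a) If $f(u)\ge\alpha\operatorname{dist}(u,\mathcal A)$ for all $u$, where $0<\alpha\le1$, then $f$ is $(k+1,2/\sqrt\alpha)$-pointed.*

*(b) If $f$ is $H$-smooth and $f(u)\ge\frac{H}{2\kappa}\operatorname{dist}(u,\mathcal A)^2$ for all $u$, where $H>0$ and $\kappa\ge1$, then $f$ is $(k+1,4\kappa^{1/3})$-pointed.*

### 3.2 The Characterization

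Our main result is stated below.

**Theorem 1.** *An invariant class $\mathcal F$ satisfies $\mathrm{CR}(\mathcal F)<\infty$ if and only if there are $k$ and $M$ such that every $f\in\mathcal F$ is $(k,M)$-pointed.*

Sufficiency is established in Section 4 and does not need invariance. Necessity has the following quantitative form.

**Theorem 2.** *Let $k\ge1$ be an integer. If $f$ is not $(k,24k^{3/2})$-pointed, then every online algorithm has competitive ratio at least $\sqrt k/10$ on sequences of isometric copies of $f$.*

**Corollary 1.** *Let $\mathcal F$ be a union of any number of invariant classes, each with $\mathrm{CR}\le C$. Then $\mathrm{CR}(\mathcal F)$ is bounded by a function of $C$ alone. Moreover, SSP, tuned using only $C$ and $T\geq2$, is $O(C^3\log T)$-competitive on $\mathcal F$ over $T$ rounds.*

**Corollary 2.** *Let $\mathcal Q$ be a set of positive semidefinite matrices, and let $\mathcal F$ consist of all isometric copies of the functions $\frac12x^\top Ax$ with $A\in\mathcal Q$. Then $\mathrm{CR}(\mathcal F)<\infty$ if and only if there are $k$ and $\kappa$ such that every $A\in\mathcal Q$ has at most $k$ eigenvalues smaller than $\|A\|/\kappa$.*

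**Remark:** The two ends of the spectrum play different roles. A bounded number of arbitrarily small eigenvalues is harmless. A single eigenvalue that is arbitrarily larger than all others rules out a dimension-free ratio.

## 4 Competitive Ratio Independent of the Horizon

FAS is recursive, so we describe it on a closed convex domain $\mathcal X$. Fix $k$ and $M$, and for $0\le j\le k$ set

$$\delta=\frac1{200(k+1)M},\qquad\epsilon=\frac{\delta}{70M},\qquad M_j=M\Big(1+\frac1{2(k+1)}\Big)^{k-j}\le2M.$$

A convex $1$-Lipschitz function $f:\mathcal X\to[0,\infty)$ has *order $j$* if for every $x\in\mathcal X$ there are a unit vector $e$ and a subspace $F$ with $\dim F\le j$ such that, for all $u\in\mathcal X$,

$$f(u)<f(x)/M\quad\Longrightarrow\quad\operatorname{dist}(u-x,F)\le M_j\langle e,u-x\rangle.\tag{4}$$

By (3), the envelope of a $(k,M)$-pointed function has order $k$ on $\mathbb R^d$.

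FAS works in phases, each with a center $c$ and a radius $R$. For $y\in\mathcal X$, let $V(y)$ be the least cost of a path in $\mathcal X$ that starts at $y$ and serves the rounds seen so far in the phase. The function $V$ is convex, $1$-Lipschitz, and nondecreasing in time. Define

$$\mathcal B=\{y\in\mathcal X:\|y-c\|\le R\},\qquad\Omega=\{y\in\mathcal B:V(y)\le\epsilon R\}.$$

A phase first runs gradient descent, which forces $\Omega$ to be nearly $j$-dimensional. While $\Omega$ contains a long chord, the learner then restricts itself to a slice perpendicular to that chord. The chord uses up one unrestricted direction, so the order drops by one on the slice.

---

**Algorithm 1** $\mathrm{FAS}(j,\mathcal X,x_0)$, for costs of order $j$ on $\mathcal X$

1. Set $(c,R)=(x_0,0)$, and repeat phases consisting of Steps 2–4.
2. *Flatten.* Start at $c$. After round $t$, move to $\Pi_{\mathcal B}[x_t+\epsilon f_t(x_t)e_t]$, where $(e_t,F_t)$ satisfies (4) for $f_t$ at $x_t$ and $\Pi_{\mathcal B}$ is the projection onto $\mathcal B$. Stop once the hitting cost of the phase exceeds $R/\epsilon^2$.
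3. *Slice.* While $\Omega$ contains two points more than $R/8$ apart:
   - Choose $y^+,y^-\in\Omega$ with $\|y^+-y^-\|=R/8$, and let $m$ be their midpoint.
   - Let $\mathcal X'=\{x\in\mathcal X:\langle x-m,y^+-y^-\rangle=0,\ \|x-m\|\le\delta R\}$.
   - Follow $\mathrm{FAS}(j-1,\mathcal X',m)$ on the costs $f_t'=\max(f_t,\tau_t)$, where $\tau_t=\max_\pm\min\{f_t(z):z\in\mathcal X,\ \|z-y^\pm\|\le\delta R\}$.
   - End this call after the first round in which $\max_\pm V(y^\pm)>\delta R$.
4. *Rescale.* If some $c'\in\Omega$ has $\|c'-c\|\le R/2$, set $(c,R)\leftarrow(c',R/2)$. Otherwise, set $R\leftarrow2R$.

*Interrupt.* After every round, first check whether $f_t(c)>2R$. If so, end the phase at once and set $R\leftarrow f_t(c)$.

---

**Theorem 3.** *Suppose every $f_t$ is $(k,M)$-pointed. Running $\mathrm{FAS}(k,\mathbb R^d,x_0)$ on the envelopes and applying Lemma 1 gives a competitive ratio of $((k+2)M)^{O((k+1)^2)}$, for all $d$ and $T$.*

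**Remark:** When the costs share a bounded domain, FAS can serve as the first expert in the aggregation method of Zhang et al. (2026, Theorem 8). Their best-of-both-worlds guarantee then extends from polyhedral costs to all pointed costs.

## 5 Near-Optimal Competitive Ratio

SSP maintains a point $x$ and a convex function $h$, which acts as the conjugate work function of an auxiliary comparator. This comparator may move only along the few directions named by the current certificate. It pays a piecewise linear hitting cost and is then shrunk toward the flat $x+F$. Because its moves are low-dimensional, we can average $h$ against a standard Gaussian in $\mathbb R^d$ without paying for $d$.

Below, $\mathbb E$ is taken over $\omega\sim N(0,I_d)$, and $(a)_\pm=\max(\pm a,0)$. Given a guess $R>0$ for the optimal cost, set

$$\Lambda=2\sqrt k+6M\sigma,\qquad K=\lceil60\sigma\Lambda\rceil,\qquad D=100\sigma\Lambda MTR,\qquad\zeta=e^{-\sigma^2/2},$$

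where $\sigma$ is the smallest positive integer such that

$$1800\,\sigma MK^2T^3\zeta\le1.\tag{5}$$

---

**Algorithm 2** $\mathrm{SSP}(R)$

Set $x=x_0$ and $h\equiv0$. In round $t$, perform the following inner step $K$ times.

1. Take a certificate $(g,F)$ for $f_t$ at $x$. Write $g=-\|g\|e$ with $\|e\|=1$, and let $Q$ be the orthogonal projection onto $F^\perp$. Set $b=\Lambda\|g\|/K$ and $\eta=\|g\|/(MK)$.
2. Set $h_1(\omega)=h(\omega)+D\big(\|\omega-Q\omega\|-\frac\Lambda2\big)_++D\big(|\langle e,\omega\rangle|-\frac{\Lambda}{6M}\big)_+$.
3. Set $h_2(\omega)=\min_{s\in[b,3b]}h_1(\omega+se)$.
4. Set $h_3(\omega)=h_2(\omega-\eta Q\omega)$.
5. With $z=\mathbb E\nabla h_3$, update $x\leftarrow x+z$ and $h(\omega)\leftarrow h_3(\omega)-\langle\omega,z\rangle$.

Among the $K$ points used in Step 1, output one with the smallest value of $\hat f_t$.

---

Let $\mathrm{OPT}_t$ be the optimal cost for $\hat f_1,\dots,\hat f_t$. The full algorithm stays at $x_0$ while $\mathrm{OPT}_t=0$. Afterwards it follows $\mathrm{SSP}(2^{\lceil\log_2\mathrm{OPT}_t\rceil})$, simulated from round $1$. In the trivial case $\sqrt k+M>T$, it always stays at $x_0$. These points are converted into decisions by Lemma 1.

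**Theorem 4.** *Suppose $T\ge2$ and every $f_t$ is $(k,M)$-pointed. In every dimension, SSP is $O(\sqrt{k\log T}+M\log T)$-competitive on sequences of length at most $T$.*

The next theorem shows that the dependence on $k$ and $M$ cannot be improved.

**Theorem 5.** *For all $k,M\ge1$, there is a dimension in which every online algorithm has competitive ratio $\Omega(\sqrt k+M)$ on sequences of at most $k+M^2$ costs that are $(k,M)$-pointed.*

**Remark:** Both algorithms have access to certificates, since they see the whole hitting cost, and SSP evaluates Gaussian expectations exactly. We make no claim about running time.

## 6 Analysis

This section proves the results stated above. The supporting lemmas are proved in the appendices.

### 6.1 Proof of Proposition 1

Fix $x$ and $g\in\partial\hat f(x)$, so that $\|g\|\le1$. Let $F$ be the linear span of $\mathcal A-x$. Then $\dim F\le k+1$, and $s:=\operatorname{dist}(u-x,F)\le\operatorname{dist}(u,\mathcal A)$.

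**(a)** The function $\alpha\operatorname{dist}(\cdot,\mathcal A)$ is $1$-Lipschitz and lies below $f$, so $\hat f(u)\ge\alpha s$. With $\theta=\sqrt\alpha/2\le1/2$,

$$\hat f(u)\ge\theta\big(\hat f(x)+\langle g,u-x\rangle\big)+\frac\alpha2s.$$

Since $\alpha/2\ge\theta\|\theta g\|$, the pair $(\theta g,F)$ is a certificate for $M=1/\theta$.

**(b)** Let $y$ attain the minimum defining $\hat f(x)$. For all $u$,

$$f(u)\ge\hat f(u+x-y)-\|x-y\|\ge f(y)+\langle g,u-y\rangle.$$

Thus $g=\nabla f(y)$. Smoothness and nonnegativity give $\|g\|^2\le2Hf(y)\le2H\hat f(x)$.

Set $\theta=\kappa^{-1/3}/2$. By the AM–GM inequality and $\theta^3\le1/\kappa$,

$$\frac\theta2\hat f(x)+\frac{Hs^2}{4\kappa}\ge\frac{\theta\|g\|^2}{4H}+\frac{Hs^2}{4\kappa}\ge\frac12\sqrt{\frac\theta\kappa}\,\|g\|s\ge\frac\theta2\|\theta g\|s.$$

Therefore

$$f(u)\ge\theta\big(\hat f(x)+\langle g,u-x\rangle\big)+\frac{Hs^2}{4\kappa}\ge\frac\theta2\hat f(x)+\langle\theta g,u-x\rangle+\frac\theta2\|\theta g\|s.$$

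The right-hand side is $1$-Lipschitz in $u$, so it also lies below $\hat f(u)$. This is (2) with $M=2/\theta$. ∎

### 6.2 Proofs of Theorem 1 and Corollary 1

If an invariant class has $\mathrm{CR}\le C$, take $k=\lfloor100C^2\rfloor+1$. By Theorem 2, all of its members are $(k,24k^{3/2})$-pointed. Conversely, uniformly pointed classes have a bounded ratio by Theorem 3. This proves Theorem 1.

The parameters above depend only on $C$, so they apply to every member of the union in Corollary 1. The corollary now follows from Theorems 3 and 4. ∎

### 6.3 Proof of Theorem 2

Let $M=24k^{3/2}$. A function that is not pointed is small on a wide disc that lies close to a halfspace where it is large.

**Lemma 2.** *If $f$ is not $(k,M)$-pointed, then there are numbers $a>0$ and $\rho\ge a/2$, a point $c$, a unit vector $n$, and a $(k-1)$-dimensional subspace $E\perp n$ such that*

- *$\hat f(c+v)\le6a/M$ for all $v\in E$ with $\|v\|\le6\sqrt k\rho$;*
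- *$\hat f(u)\ge a$ whenever $\langle n,u-c\rangle\ge3\rho$.*

Take $x_0=0$, orthonormal vectors $e_1,\dots,e_k$, and independent uniform signs $\xi_1,\dots,\xi_k$. The input has $k$ stages. In stage $i$, we move $f$ by an isometry that sends $c$ to $6\rho\xi_ie_i$, the direction $n$ to $-\xi_ie_i$, and $E$ to the span of $\{e_l:l\ne i\}$. This copy is presented $\lceil3\rho/a\rceil\le5\rho/a$ times. It is at least $a$ on the halfspace $\{x:\xi_i\langle e_i,x\rangle\le3\rho\}$.

The learner's position $x$ before stage $i$ is independent of $\xi_i$. So $\xi_i\langle e_i,x\rangle\le0$ with probability at least $1/2$. In that event, the learner either moves at least $3\rho$ during the stage or pays at least $a$ in each of its rounds. Its expected total cost is thus at least $3k\rho/2$.

The point $u=6\rho\sum_i\xi_ie_i$ lies in the disc of every stage. Under the envelopes, moving to $u$ and staying there costs at most

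$$6\sqrt k\rho+k\cdot\frac{5\rho}a\cdot\frac{6a}M\le7.5\sqrt k\rho.$$

By Lemma 1, $\mathrm{OPT}\le15\sqrt k\rho$ for every choice of signs. Hence some choice forces a ratio of at least $\sqrt k/10$. ∎

### 6.4 Proof of Corollary 2

The zero matrix satisfies both the spectral condition and pointedness, so let $A\ne0$. Under the spectral condition, Proposition 1(b) applies with $H=\|A\|$ and with $\mathcal A$ spanned by the eigenvectors of the small eigenvalues. Theorem 1 then gives $\mathrm{CR}(\mathcal F)<\infty$.

Conversely, by Theorem 1 it suffices to show that if $f(x)=\frac12x^\top Ax$ is $(k,M)$-pointed, then at most $k$ eigenvalues are smaller than $\|A\|/M^3$. Let $x$ be a top eigenvector of length $s=1/\|A\|$. Since $\|\nabla f(x)\|=1$, we have $\hat f(x)=f(x)$. Let $(g,F)$ be a certificate at $x$.

If $k+1$ eigenvalues were smaller than $\|A\|/M^3$, the span of their eigenvectors would contain a unit vector $w\perp F$, and $f(\pm Msw)<f(x)/M$. Averaging (2) over $u=\pm Msw$ would give the contradiction

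$$\frac{f(x)}M>\frac{f(x)}M-\langle g,x\rangle+\frac{\|g\|}M\cdot Ms\ge\frac{f(x)}M.\qquad∎$$

### 6.5 Proof of Theorem 3

We prove by induction on $j$ that $\mathrm{FAS}(j,\mathcal X,x_0)$ is $C_j$-competitive against paths in $\mathcal X$, on every finite sequence of costs of order $j$. Set $C_{-1}=0$. Define the *size* $\bar R$ of a phase to be $f_t(c)/2$ if it is interrupted in round $t$, and $R$ otherwise. Then $\bar R\ge R$.

We first bound the cost of a phase in terms of its size. A phase with $R=0$ costs at most $2\bar R$. Otherwise, rescale distances and costs so that $R=1$. The next two lemmas use this normalization.

**Lemma 3.** *Suppose Step 2 ends without an interrupt, and write $a_t=f_t(x_t)$ for its rounds. Every point $y$ that belongs to $\Omega$ at this time satisfies*

$$\sum_ta_t\operatorname{dist}(y-x_t,F_t)\le8M\epsilon\sum_ta_t.$$

**Lemma 4.** *Let $j\geq1$. In each call of Step 3, the costs $f_t'$ have order $j-1$ on $\mathcal X'$. Moreover, as long as $\max_\pm V(y^\pm)\le\delta$, some path in $\mathcal X'$ starting at $m$ serves the costs $f_t'$ of the call at total cost at most $4\delta$.*

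**The number of calls.** If $j=0$, then $F_t=\{0\}$. Lemma 3 shows that any two points of $\Omega$ are within $16M\epsilon<1/8$ of each other, so no call is made.

Let $j\ge1$, and suppose that $J\geq1$ calls are completed in the phase. From each, select an endpoint $y_i$ with $V(y_i)>\delta$ at the end of the call. Every $y_i$ belonged to $\Omega$ at the end of Step 2, since $\Omega$ only shrinks. For $i<l$, at the start of call $l$ we have $V(y_l)\le\epsilon$ and $V(y_i)>\delta$. Hence $\|y_i-y_l\|>\delta-\epsilon$.

Sum Lemma 3 over $y_1,\dots,y_J$. For some $t$, the average distance of these points to the flat $x_t+F_t$ is at most $8M\epsilon$. At least $J/2$ of them are therefore within $16M\epsilon$ of this flat. Their projections onto it lie in a unit ball of dimension at most $k$, and are separated by at least $\delta-33M\epsilon>\delta/2$. Comparing volumes gives

$$J\le2(5/\delta)^k.$$

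**The cost of a phase.** All decisions of the phase lie within distance $2$ of $c$. So each move is $O(1)$, including the move to the next center. Each hitting cost is also $O(1)$, except in an interrupting round, where it is at most $4\bar R$.

Apart from such a round, Step 2 costs $O(\epsilon^{-2})$, because each of its moves is at most $\epsilon$ times the preceding hitting cost. There are at most $J+1$ calls. By Lemma 4 and the induction hypothesis, each costs at most $4\delta C_{j-1}$, apart from the move to $m$ and its last round. Undoing the normalization, every phase, completed or not, costs at most $G_j\bar R$, where

$$G_j=O\big(\epsilon^{-2}+(5/\delta)^k(1+C_{j-1})\big).\tag{6}$$

**The total size of the phases.** Fix a comparator path. We use the potential

$$\Phi(c,R,u)=\max\big(R,\ 8\|u-c\|-R\big),$$

which is nonnegative and initially zero. Consider a completed phase that changes $(c,R)$ to $(c',R')$. Let $u$ be the comparator's position at its start, and let $\beta$ be the comparator's cost during it. Thus $V(u)\le\beta$ at its end. Write $r=\|u-c\|$, $\Phi=\Phi(c,R,u)$ and $\Phi'=\Phi(c',R',u)$.

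Suppose first that $\beta\le\epsilon\bar R$.

*Case 1: the radius is halved.* We claim that $\|u-c'\|\le R/8$. Otherwise, by convexity of $V$ and $\|c'-c\|\le R/2$, the segment from $c'$ to $u$ would contain a point of $\Omega$ more than $R/8$ from $c'$. Hence $\Phi'=R/2\le\Phi-R/2$.

*Case 2: the radius is doubled.* No point of $\Omega$ is within $R/2$ of $c$, so $r>R/2$. Hence $\Phi'=8r-2R\le\Phi-R$.

*Case 3: the phase is interrupted in round $t$.* Since $f_t$ is $1$-Lipschitz, $\beta\ge f_t(u)\ge2\bar R-r$, so $r\ge\bar R$. Hence $\Phi'=8r-2\bar R\le\Phi-\bar R$.

If instead $\beta>\epsilon\bar R$, we use $\Phi'-\Phi\le8\|c'-c\|+|R'-R|\le4.5\bar R$. In all cases,

$$\bar R/2+\Phi'-\Phi\le5\beta/\epsilon.$$

Moving $u$ to the comparator's position at the end of the phase adds at most $8\beta$ to the potential. Summing over the completed phases, their total size is at most $26\,\mathrm{OPT}/\epsilon$. The size of an unfinished last phase is zero or at most twice that of its predecessor.

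We may therefore take $C_j=78G_j/\epsilon$. By (6), each of the $k+1$ levels multiplies the ratio by $((k+2)M)^{O(k+1)}$. Lemma 1 completes the proof. ∎

### 6.6 Proof of Theorem 4

By Lemma 1, it suffices to work with the envelopes. Since $\hat f_t(x_0)\le\mathrm{OPT}_t$, staying at $x_0$ is $T$-competitive. This settles the case $\sqrt k+M>T$. Otherwise $K=O(\sigma^2T)$, and (5) holds with $\sigma=O(\sqrt{\log T})$.

The next two lemmas describe one inner step, which changes $(x,h)$ to $(x^+,h^+)$. The first charges the learner's movement to the decrease of $\mathbb Eh$.

**Lemma 5.** *Suppose $h$ is convex and $L_0$-Lipschitz with $\mathbb E\nabla h=0$, and let $L=L_0+2D$. Then $h^+$ is convex and $(L+\|z\|)$-Lipschitz, $\mathbb E\nabla h^+=0$, and*

$$\mathbb Eh^++\frac{\|z\|}{3\sigma}\le\mathbb Eh+6L\zeta.$$

The second bounds $h$ from below, using an auxiliary comparator $y$ that follows the true comparator $u$.

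**Lemma 6.** *Suppose that $6M\|u-y\|\le D$ and*

$$h(\omega)\ge\langle\omega,y-x\rangle+\Lambda\|u-y\|+\Gamma,\quad\forall\omega.\tag{7}$$

*Then (7) holds for $(x^+,h^+)$ with the same $u$, a point $y^+$ and a number $\Gamma^+$ such that*

$$\|u-y^+\|\le\|u-y\|+\frac{\|u-x\|}K,\qquad\Gamma^+=\Gamma+\frac\Lambda K\Big(\frac{\hat f_t(x)}M-3\hat f_t(u)\Big).$$

Consider a prefix of the input on which some comparator $(u_t)$ has cost at most $R$. For $\mathrm{SSP}(R)$, let $S_i$ be the sum of $\|z\|$ over the first $i$ inner steps, and let $W_i$ be the corresponding sum of $\hat f_t(x)/K$. We prove by induction on $i\le KT$ that

$$\frac{\Lambda}{M}W_i+\frac{S_i}{3\sigma}\le4\Lambda R.\tag{8}$$

Initially, (7) holds with $u=y=x_0$ and $\Gamma=0$. At the start of round $t$, we replace $u$ by $u_t$ and decrease $\Gamma$ by $\Lambda\|u_t-u_{t-1}\|$, which preserves (7).

Suppose (8) holds for $i-1$, so that $S_{i-1}\le12\sigma\Lambda R$. At the start of each of the first $i$ steps, we then have $\|u-x\|\le13\sigma\Lambda R$. Applying Lemma 6 successively gives

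$$\|u-y\|\le R+13\sigma\Lambda TR\le D/(6M),$$

so its hypothesis holds at each of these steps. Taking expectations in (7) after step $i$ yields

$$\mathbb Eh\ge\Gamma\ge\frac\Lambda MW_i-3\Lambda R.$$

In the same steps, Lemma 5 applies with $L\le2Di+S_{i-1}\le3KTD$. Summing it and using (5),

$$\mathbb Eh+\frac{S_i}{3\sigma}\le18K^2T^2D\zeta\le\Lambda R.$$

The last two displays prove (8).

The outputs of $\mathrm{SSP}(R)$ form a subsequence of its inner trajectory. Each output has hitting cost at most the average over its round. By (8), the cost of $\mathrm{SSP}(R)$ on the prefix is at most $(4M+12\sigma\Lambda)R\le13\sigma\Lambda R$.

Finally, the distinct guesses used by the full algorithm sum to at most $4\,\mathrm{OPT}$. Routing each change of guess through $x_0$ at most doubles the sum of their costs. The competitive ratio is thus $O(\sigma\Lambda)=O(\sqrt{k\log T}+M\log T)$. ∎

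### 6.7 Proof of Theorem 5

Let $d=\max(k,\lfloor M^2/4\rfloor)$ and $x_0=0$. With the standard basis $e_1,\dots,e_d$ and independent uniform signs $\xi_t$, define

$$f_t(x)=|\langle e_t,x\rangle-\xi_t|+\frac1d\|x-\xi_te_t\|,\qquad t=1,\dots,d.$$

Each $f_t$ is $(d,1)$-pointed, and is also $(1,2\sqrt d)$-pointed by Proposition 1(a). Whichever term attains the maximum defining $d$, it is $(k,M)$-pointed.

In round $t$, the learner pays at least $|\langle e_t,x_{t-1}\rangle-\xi_t|$, whose expectation is at least $1$. The comparator that moves to $\sum_t\xi_te_t$ and stays there pays at most $2\sqrt d$ in total. The ratio is at least $\sqrt d/2=\Omega(\sqrt k+M)$. ∎

## 7 Conclusion and Future Work

Under the $\ell_2$-norm switching cost, uniform pointedness characterizes the invariant classes of convex hitting costs that admit a dimension-free competitive ratio. For $(k,M)$-pointed costs and horizons $T\ge k+M^2$, the optimal ratio is $\sqrt k+M$ up to a factor $O(\log T)$. Two questions remain open.

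1. Our horizon-free ratio is exponential in $k$, while our polynomial ratio depends logarithmically on $T$. We do not know whether a ratio polynomial in $k$ and $M$ is possible without any dependence on $T$.
2. Corollary 1 loses a cube when passing from the optimal ratio of a class to the ratio of SSP. A finer parameter might determine the optimal ratio of every individual class up to logarithmic factors.

## Appendix A. Proof of Lemma 1

By the triangle inequality,

$$f_t(y_t)+\|y_t-y_{t-1}\|\le\hat f_t(x_t)+\|x_t-x_{t-1}\|+\|x_{t-1}-y_{t-1}\|.$$

The last term is zero for $t=1$ and at most $\hat f_{t-1}(x_{t-1})$ otherwise. Summing over $t$ proves the lemma. ∎

## Appendix B. Proof of Lemma 2

Let $x$ be a point without a certificate, and set $a=\hat f(x)$. Since $g=0$ fails in (2), we have $\inf\hat f<a/M$. Thus $a>0$, and any $g_0\in\partial\hat f(x)$ satisfies $0<\|g_0\|\le1$. Define

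$$n=\frac{g_0}{\|g_0\|},\qquad\ell(u)=\langle n,x-u\rangle,\qquad\tau=\frac{3a}M\le\frac a8,\qquad\rho=\inf\{\ell(u):\hat f(u)\le\tau\}.$$

The subgradient inequality reads $\hat f(u)\ge a-\|g_0\|\ell(u)$. It gives $\rho\ge(a-\tau)/\|g_0\|\ge a/2$. We also have

$$\hat f(u)/\tau+\ell(u)/\rho\ge1,\quad\forall u.\tag{9}$$

This is clear when $\ell(u)\ge\rho$. When $0\le\ell(u)<\rho$, it follows from $\hat f(u)>\tau$. When $\ell(u)<0$, it follows from the subgradient inequality and $\|g_0\|/\tau\ge1/\rho$.

**A wide sublevel set.** Choose $z$ with $\hat f(z)\le\tau$ and $\ell(z)\le2\rho$. Let

$$S=\{u:\hat f(u)\le2\tau,\ \ell(u)\le3\rho\},\qquad r=M\rho/2.$$

We claim that for every subspace $F_0$ of dimension at most $k-1$, some $w\in S$ satisfies $\operatorname{dist}(w-z,F_0)>r$.

Suppose this fails for $F_0$, and let $F=F_0+\operatorname{span}(z-x)$. For any $u$, put $\theta=2\hat f(u)/\tau+\ell(u)/\rho$. By (9), $\theta\ge\max(1,\hat f(u)/\tau,\ell(u)/\rho)$. Convexity then gives $z+(u-z)/\theta\in S$, so

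$$\operatorname{dist}(u-x,F)\le\operatorname{dist}(u-z,F_0)\le r\theta.$$

Dividing by $r$, adding (9), and multiplying by $\tau/3$, we obtain

$$\hat f(u)\ge\frac\tau3+\frac{2\tau}{3\rho}\langle n,u-x\rangle+\frac{\tau}{3r}\operatorname{dist}(u-x,F).$$

This is (2) with $g=\frac{2\tau}{3\rho}n$, contradicting the choice of $x$.

**A disc inside it.** The subspaces of dimension at most $k-1$ form a compact set, so the claim also holds for some finite subset of $S$. We now use the classical maximal-volume argument. From this subset, choose $w_1,\dots,w_k$ that maximize the $k$-dimensional volume spanned by the vectors $w_i-z$. This volume is positive. Each $w_i-z$ is at distance more than $r$ from the span of the others, since otherwise an exchange would increase the volume.

Consequently, the coordinate functionals of this basis have norms less than $1/r$. Let $c=z+\frac1{2k}\sum_i(w_i-z)$. Every point of $z+\operatorname{span}\{w_i-z\}$ within distance $r/(2k)=6\sqrt k\rho$ of $c$ has all coordinates in $[0,1/k]$. It is therefore a convex combination of $z,w_1,\dots,w_k$, and lies in $S$.

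Let $E$ be a $(k-1)$-dimensional subspace of $\operatorname{span}\{w_i-z\}$ orthogonal to $n$. The first assertion holds because $2\tau=6a/M$. If $\langle n,u-c\rangle\ge3\rho$, then $\ell(u)\le\ell(c)-3\rho\le0$, so $\hat f(u)\ge a$. ∎

## Appendix C. Proof of Lemma 3

Let $A=\sum_ta_t>\epsilon^{-2}$. There was no interrupt, so $a_t\le f_t(c)+1\le3$. The standard analysis of projected gradient descent (Zinkevich, 2003) gives, for $y\in\mathcal B$,

$$\|x_{t+1}-y\|^2\le\|x_t-y\|^2-2\epsilon a_t\langle e_t,y-x_t\rangle+\epsilon^2a_t^2.$$

Summing over Step 2,

$$\sum_ta_t\langle e_t,y-x_t\rangle\le\frac1{2\epsilon}+\frac{3\epsilon A}2\le2\epsilon A.\tag{10}$$

For $y\in\Omega$, take a path $(u_t)$ from $y$ of cost at most $\epsilon$. In particular, $\|u_t-y\|\le\epsilon$. Define

$$\Delta_t=\operatorname{dist}(y-x_t,F_t)-M_j\langle e_t,y-x_t\rangle.$$

If $f_t(u_t)<a_t/M$, then (4) gives $\Delta_t\le(1+M_j)\epsilon\le3M\epsilon$. Over the remaining rounds, the weights $a_t$ sum to at most $M\epsilon$, and $\Delta_t\le2+2M_j\le6M$. Combining these bounds with (10) and $A\ge6M$,

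$$\sum_ta_t\operatorname{dist}(y-x_t,F_t)\le4M\epsilon A+3M\epsilon A+6M^2\epsilon\le8M\epsilon A.\qquad∎$$

## Appendix D. Proof of Lemma 4

Let $\nu=8(y^+-y^-)$, which is a unit vector.

**The order drops.** The function $f_t'$ is convex, nonnegative and $1$-Lipschitz. Fix $x\in\mathcal X'$. If no $u\in\mathcal X'$ has $f_t'(u)<f_t'(x)/M$, there is nothing to prove. Otherwise $f_t'(x)=f_t(x)$ and $\tau_t<f_t(x)/M$, and every such $u$ satisfies $f_t(u)<f_t(x)/M$.

Let $(e,F)$ satisfy (4) for $f_t$ at $x$, and let $z^\pm$ attain the minima defining $\tau_t$. Applying (4) to both points,

$$\operatorname{dist}(z^+-z^-,F)\le M_j\langle e,z^++z^--2x\rangle\le8M\delta.$$

Since $\|z^\pm-y^\pm\|\le\delta$, it follows that

$$\gamma:=\operatorname{dist}(\nu,F)\le80M\delta\le\frac1{2(k+1)}.$$

Let $w$ be the normalized projection of $\nu$ onto $F$, and let $F'=F\cap\nu^\perp$. Then $F$ is the orthogonal sum of $F'$ and $\operatorname{span}(w)$, so $\dim F'\le j-1$. The component of $w$ orthogonal to $\nu$ has norm $\gamma$.

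Take any $v\perp\nu$, and let $v'$ be its component orthogonal to $F'$. Then $v'\perp\nu$, and

$$\operatorname{dist}(v,F)^2=\|v'\|^2-\langle v',w\rangle^2\ge(1-\gamma^2)\operatorname{dist}(v,F')^2.$$

Apply this with $v=u-x$. Since $M_j/\sqrt{1-\gamma^2}\le(1+\gamma)M_j\le M_{j-1}$, the pair $(e,F')$ satisfies (4) at order $j-1$.

**A cheap path in the slice.** Suppose $V(y^\pm)\le\delta$. Skipping the rounds before the call, we obtain paths $(u_t^\pm)$ from $y^\pm$ that serve the rounds of the call, each at cost at most $\delta$. They stay within $\delta$ of their starting points. Hence

$$p_t=\langle\nu,u_t^+-m\rangle\ge\frac1{32},\qquad q_t=\langle\nu,m-u_t^-\rangle\ge\frac1{32}.$$

Set $\theta_t=q_t/(p_t+q_t)$ and $v_t=\theta_tu_t^++(1-\theta_t)u_t^-\in\mathcal X$. Then $v_t-m\perp\nu$. With $P$ the projection onto $\nu^\perp$,

$$v_t-m=\theta_tP(u_t^+-y^+)+(1-\theta_t)P(u_t^--y^-).$$

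Thus $v_t\in\mathcal X'$, and the path starts at $m$.

Let $s_t=\sum_\pm\|u_t^\pm-u_{t-1}^\pm\|$. For $p,q\ge1/32$, both partial derivatives of $q/(p+q)$ are at most $16$ in absolute value. So $|\theta_t-\theta_{t-1}|\le16s_t$, and

$$\|v_t-v_{t-1}\|\le s_t+2\delta|\theta_t-\theta_{t-1}|\le2s_t.$$

By convexity and the definition of $\tau_t$, we also have $f_t'(v_t)\le\max_\pm f_t(u_t^\pm)$. The total cost of $(v_t)$ is therefore at most $4\delta$. ∎

## Appendix E. Proof of Lemma 5

The functions $h_1,h_2,h_3$ are convex and $L$-Lipschitz. This gives all assertions except the inequality.

**A Gaussian estimate.** Let $H=H_1-H_2$ be $L'$-Lipschitz, where $H_1,H_2\ge0$ are integrable. We claim that

$$\mathbb EH+\frac{\|\mathbb E\nabla H\|}{3\sigma}\le\frac43\mathbb EH_1-\frac23\mathbb EH_2+L'\zeta.\tag{11}$$

Choose a unit vector $v$ with $\langle v,\mathbb E\nabla H\rangle=\|\mathbb E\nabla H\|$. Let $\xi=\langle v,\omega\rangle$, and let $\chi$ be $\xi$ clipped to $[-\sigma,\sigma]$. Gaussian integration by parts gives $\|\mathbb E\nabla H\|=\mathbb E[\xi H]$.

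The variable $\xi-\chi$ has mean zero, has the sign of $\xi$, and is independent of $\omega-\xi v$. Therefore

$$\mathbb E[(\xi-\chi)H]=\mathbb E\big[(\xi-\chi)\big(H(\omega)-H(\omega-\xi v)\big)\big]\le L'\,\mathbb E[\xi(\xi-\chi)]=L'\Pr(|\xi|>\sigma)\le L'\zeta.$$

Since $1+\chi/(3\sigma)\in[2/3,4/3]$, inequality (11) follows.

**From $h$ to $h_1$.** The two added terms are even, so $\mathbb E\nabla h_1=0$. For $s\ge0$, Gaussian concentration bounds both $\Pr(\|\omega-Q\omega\|>\sqrt k+s)$ and $\Pr(|\langle e,\omega\rangle|>s)$ by $e^{-s^2/2}$. Since $\Lambda/2\ge\sqrt k+\sigma$ and $\Lambda/(6M)\ge\sigma$, integrating these tails gives

$$\mathbb Eh_1\le\mathbb Eh+2D\zeta\le\mathbb Eh+L\zeta.\tag{12}$$

**From $h_1$ to $h_2$.** Let $p$ be the right derivative of $h_1$ in the direction $e$. It is nondecreasing along that direction, so

$$h_2(\omega)-h_1(\omega)=\underbrace{\int_0^bp_+(\omega+se)\,ds}_{H_1}-\underbrace{\int_0^{3b}p_-(\omega+se)\,ds}_{H_2}.$$

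Because $\mathbb E\nabla h_1=0$, the functions $p_+$ and $p_-$ have a common mean $\mu\geq0$.

Let $0\le s\le3b\le1/(20\sigma)$. The density of $N(se,I)$ relative to $N(0,I)$ is $\exp(s\langle e,\omega\rangle-s^2/2)$. It lies in $[9/10,9/8]$ when $|\langle e,\omega\rangle|\le2\sigma$. The complementary event has probability at most $\zeta$ under both laws. Since $0\le p_\pm\le L$,

$$\frac43\mathbb EH_1-\frac23\mathbb EH_2\le\frac{4b}3\Big(\frac98\mu+L\zeta\Big)-2b\Big(\frac9{10}\mu-L\zeta\Big)\le4bL\zeta\le L\zeta.$$

Applying (11) to $H=h_2-h_1$, with $L'=2L$, yields

$$\mathbb Eh_2+\frac{\|\mathbb E\nabla h_2\|}{3\sigma}\le\mathbb Eh_1+3L\zeta.\tag{13}$$

**From $h_2$ to $h_3$.** Let $A=I-\eta Q$, so that $0\preceq A\preceq I$. With an independent $\omega'\sim N(0,I-A^2)$, define

$$\tilde h(\omega)=\mathbb E_{\omega'}h_2(A\omega+\omega').$$

Jensen's inequality gives $\tilde h\ge h_3$. Since $A\omega+\omega'$ is a standard Gaussian, $\mathbb E\tilde h=\mathbb Eh_2$ and $\mathbb E\nabla\tilde h=A\,\mathbb E\nabla h_2$. Applying (11) to $H=h_3-\tilde h$, with $H_1=0$ and $L'=2L$, gives

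$$\mathbb Eh_3+\frac{\|z-A\,\mathbb E\nabla h_2\|}{3\sigma}\le\mathbb Eh_2+2L\zeta.\tag{14}$$

Add (12), (13) and (14), and use $\|A\|\le1$ and $\mathbb Eh^+=\mathbb Eh_3$. ∎

## Appendix F. Proof of Lemma 6

**Moving the auxiliary comparator.** Choose $p\in F$ and $q\in\mathbb R$ to minimize

$$\frac{\|p\|}2+\frac{|q|}{6M}+\|u-y-p-qe\|.$$

The minimum is at most $\|u-y\|$, so $\|p\|\le D$ and $|q|\le D$. Set $y_1=y+p+qe$ and $r=u-y_1$. Then $\|r\|\le\|u-y\|$, and first-order optimality gives

$$\|r-Qr\|\le\frac{\|r\|}2,\qquad|\langle e,r\rangle|\le\frac{\|r\|}{6M}.\tag{15}$$

The two terms added in Step 2 are at least $\langle\omega,p\rangle-\frac\Lambda2\|p\|$ and $q\langle\omega,e\rangle-\frac\Lambda{6M}|q|$, respectively. Together with (7), this gives

$$h_1(\omega)\ge\langle\omega,y_1-x\rangle+\Lambda\|r\|+\Gamma.$$

**Charging its hitting cost.** Define $\psi(v)=\max_{s\in[1,3]}s\langle g,v\rangle=\langle g,v\rangle+2\langle g,v\rangle_+$. Since $be=-\Lambda g/K$, Step 3 gives

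$$h_2(\omega)\ge\langle\omega,y_1-x\rangle+\Lambda\|r\|+\Gamma-\frac\Lambda K\psi(y_1-x).$$

By (15), $\psi(y_1-x)\le\psi(u-x)+3|\langle g,r\rangle|\le\psi(u-x)+K\eta\|r\|/2$. Hence

$$h_2(\omega)\ge\langle\omega,y_1-x\rangle+\Lambda\Big(1-\frac\eta2\Big)\|r\|+\Gamma-\frac\Lambda K\psi(u-x).\tag{16}$$

**Shrinking it.** Set $y^+=y_1-\eta Q(y_1-x)$, so that $u-y^+=r-\eta Qr+\eta Q(u-x)$. By (15), $\|Qr\|^2\ge\frac34\|r\|^2$. Since $\eta\le1$,

$$\|r-\eta Qr\|^2=\|r\|^2-(2\eta-\eta^2)\|Qr\|^2\le\Big(1-\frac\eta2\Big)^2\|r\|^2.$$

Therefore

$$\|u-y^+\|\le\Big(1-\frac\eta2\Big)\|r\|+\eta\operatorname{dist}(u-x,F).\tag{17}$$

As $\eta\le1/K$, this proves the stated bound on $\|u-y^+\|$. Substituting $\omega-\eta Q\omega$ into (16) and using (17),

$$h_3(\omega)\ge\langle\omega,y^+-x\rangle+\Lambda\|u-y^+\|+\Gamma-\frac\Lambda K\Big(\psi(u-x)+\frac{\|g\|}M\operatorname{dist}(u-x,F)\Big).$$

Pointedness (2) gives both

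$$\langle g,u-x\rangle+\frac{\|g\|}M\operatorname{dist}(u-x,F)\le\hat f_t(u)-\frac{\hat f_t(x)}M\qquad\text{and}\qquad\langle g,u-x\rangle_+\le\hat f_t(u).$$

The expression in parentheses is thus at most $3\hat f_t(u)-\hat f_t(x)/M$. Subtracting $\langle\omega,z\rangle$ from both sides proves (7) for $(x^+,h^+)$. ∎
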